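# A note on the length of closed-form expressions in multivariate exponential smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reduced form of multivariate simple exponential smoothing is given by a short formula with one matrix square root, whatever the number $N$ of series. We determine how far this extends among models whose autocovariance generating function is a combination of $r$ unrestricted symmetric or skew-symmetric matrices, with linearly independent Laurent polynomials as weights. A formula may use arithmetic on $N\times N$ matrices, arbitrary holomorphic matrix functions, Sylvester equations, and auxiliary scalars that are arbitrary continuous functions of the parameters. The shortest such formula valid for all invertible models has bounded length if $r\le2$, and length of exact order $N$ if $r\ge3$. For the local linear trend, a formula with $k$ auxiliary scalars and $d$ nested Sylvester equations must have $2k+d\ge N-1$. For simple exponential smoothing with correlated noises, it must have $2k+d\ge\lfloor N/2\rfloor-1$. These lower bounds only require validity near one model made of $N$ uncorrelated series with identical parameters.

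## 1 Introduction

To forecast with a structural time series model, one converts its noise covariances into smoothing weights. For the multivariate local level model
$$y_t=\mu_t+\epsilon_t,\qquad \mu_t=\mu_{t-1}+\eta_t,\qquad y_t\in\mathbb R^N,$$
with uncorrelated noises, Poloni and Sbrana (2015) do this explicitly. The differences are $u_t-\Theta u_{t-1}$, where $u_t$ is the innovation and
$$\Theta=\tfrac12\left(Q+2I-(Q^2+4Q)^{1/2}\right),\qquad Q=\Sigma_\eta\Sigma_\epsilon^{-1}.\tag{1}$$
This formula is the last step of their META estimator. They leave correlated noises for future work, and they name the lack of a closed form as the obstacle for the local linear trend and for cubic splines. This note shows that (1) has an analogue for splines and has none in the other two cases.

We treat these models together. Let $s_1,\dots,s_r$ be linearly independent real Laurent polynomials, and let $q$ be their largest degree. Each is either *even*, $s_j(1/z)=s_j(z)$, or *odd*, $s_j(1/z)=-s_j(z)$. The differenced data have autocovariance generating function
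$$\Gamma(z;A)=\sum_{j=1}^r s_j(z)A_j.\tag{2}$$
A tuple $A=(A_1,\dots,A_r)$ of real $N\times N$ matrices is *admissible* if $A_j$ is symmetric for even $s_j$, skew-symmetric for odd $s_j$, and $\Gamma(z;A)>0$ for $|z|=1$. We assume that an admissible tuple $a$ exists for $N=1$. Then $aI$ describes $N$ uncorrelated series with identical parameters. Set $\nu=1$ if all the $s_j$ are even, and $\nu=2$ otherwise.

Every admissible model has a unique invertible reduced form (Gohberg et al., 1982),
$$\Gamma(z;A)=\Theta(z)\Sigma_u\Theta(1/z)^T,\qquad \Theta(z)=I-\Theta_1z-\dots-\Theta_qz^q.$$
We ask how long a formula for $\Theta_1,\dots,\Theta_q$ has to be, in the sense defined in Section 3.

- A bounded number of steps suffices if $r\le2$, and $O(N)$ steps suffice for every $r$ (Section 3).
- If $r\ge3$, a formula valid near some $aI$, with $k$ auxiliary scalars and $d$ nested Sylvester equations, satisfies
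$$2k+d\ge\lfloor N/\nu\rfloor-1,$$
however many arithmetic operations and matrix functions it uses (Sections 4 and 5).

Section 6 applies these results to specific models.

## 2 Literature review

In the scalar case, the link between structural and reduced parameters goes back to Muth (1960); see Sbrana (2011) for the local linear trend. The multivariate formula (1) rests on diagonalizing two matrices simultaneously. Poloni and Sbrana (2017) use the same device for the Hodrick–Prescott model, and Proposition 1 below is their argument in general form. Poloni and Sbrana (2019) extend the aggregation approach to general vector moving averages.

For $q=1$ the problem amounts to the Riccati-type equation $X+\Gamma_1X^{-1}\Gamma_1^T=\Gamma_0$, where $\Gamma_0,\Gamma_1$ are the autocovariances (Engwerda et al., 1993). Riccati equations can be solved through a matrix of twice the size, using its sign function (Roberts, 1980) or its eigenvectors (as in Sbrana and Poloni, 2013). They can also be solved rationally once the characteristic polynomial of that matrix has been factored. This is the Bass–Roth method (see Bucy and Joseph, 1968), which Proposition 2 adapts.

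Our contribution is the lower bound, and we know of no earlier one for this problem. The question is in the spirit of Hilbert's thirteenth problem on superpositions. For matrices, Poloni (2010) gives group-theoretic obstructions to certain ways of composing geometric means. Unsolvability by radicals does not answer our question, because the functions and scalars are arbitrary. Neither does counting variables, because a Sylvester equation already has three matrix arguments.

We borrow two ideas. Derivatives of matrix functions are divided differences, as in the Daleckii–Krein formula (Higham, 2008). Formulas respect direct sums and similarities, which is the starting point of noncommutative function theory (Kaliuzhnyi-Verbovetskyi and Vinnikov, 2014).

## 3 Closed-form results

A *formula* is a finite list of $N\times N$ *intermediate matrices*, $q$ of which are designated as outputs. Each is produced by one of the following steps.

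1. Take $I$ or an input $A_j$.
2. Take $\tau(A)I$, where the *auxiliary scalar* $\tau$ is any continuous complex-valued function of $A$.
3. Transpose an earlier matrix, multiply two earlier matrices, or form a linear combination of two with constant complex coefficients.
4. Form $f(U)$, where $U$ is an earlier matrix and $f$ is holomorphic on a fixed open subset of $\mathbb C$. This is defined when that set contains the spectrum of $U$.
5. Solve the Sylvester equation $UX-XV=E$, where $U,V,E$ are earlier matrices. This is defined when the *coefficients* $U$ and $V$ have disjoint spectra.

The *length* is the number of steps, and $k$ is the number of auxiliary scalars. The *depth* $d$ is the largest number of Sylvester steps in a chain of steps, each using the result of the previous one. The formula may be chosen differently for each $N$. It is *valid* on a set of admissible tuples if it is defined there and returns $\Theta_1,\dots,\Theta_q$.

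Step 4 includes inverses, roots, logarithms and spectral projectors. Step 2 includes traces, determinants and single entries, and the work of computing $\tau$ is not charged. Formula (1) has $k=d=0$.

We write the reduced form as
$$\Gamma(z)=\Theta(z)\Psi(z).\tag{3}$$
Here $\Theta$ is a polynomial in $z$, nonsingular for $|z|\le1$, with $\Theta(0)=I$. The factor $\Psi$ is a polynomial in $1/z$, nonsingular for $1\le|z|\le\infty$. Both have degree at most $q$. By Liouville's theorem such a factorization is unique, even for complex tuples.

The factorization extends holomorphically to all complex tuples near an admissible one. Indeed, $(\Theta,\Psi)\mapsto\Theta\Psi$ maps between spaces of equal dimension, and its derivative is injective: if $\Theta^{-1}\dot\Theta=-\dot\Psi\Psi^{-1}$, both sides are constant, and the left side vanishes at $0$.

**Proposition 1.** *If $r\le2$, one formula with $k=d=0$ is valid for all $N$ and all admissible tuples.*

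*Proof.* For $r=1$ the $\Theta_j$ are constant multiples of $I$. For $r=2$, a linear change of parameters makes $s_1$ even, with $s_1(1)=1$ and $s_2(1)=0$. Then $A_1=\Gamma(1)>0$ and $\Gamma=(s_1I+s_2Q)A_1$, where $Q=A_2A_1^{-1}$. This matrix is similar to $A_1^{-1/2}A_2A_1^{-1/2}$, so each eigenvalue $\lambda$ satisfies $s_1+\lambda s_2>0$ on the unit circle.

Consider the open set of $\lambda$ for which $s_1+\lambda s_2$ has positive real part on the circle. There it has a scalar factorization $\theta(z;\lambda)\psi(z;\lambda)$ of type (3), holomorphic in $\lambda$. Hence $\Gamma=\theta(z;Q)\cdot\psi(z;Q)A_1$, and uniqueness gives $\Theta(z)=\theta(z;Q)$. ∎

**Proposition 2.** *For every family (2) and every $N$, there is a formula with $k=qN$, $d=0$ and length $O(N)$ that is valid for all admissible tuples. The implied constant depends only on the family.*

*Proof.* Put $z=(w+1)/(w-1)$. The monic matrix polynomial $M(w)=(w^2-1)^q\Gamma(1)^{-1}\Gamma(z)$ equals $M_+M_-$, where
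$$M_+=(w-1)^q\Gamma(1)^{-1}\Theta(z)\Sigma_u\Theta(1)^T,\qquad M_-=(w+1)^q\Theta(1)^{-T}\Theta(1/z)^T.$$
Both factors are monic of degree $q$. Their determinants vanish only in the open right and left half-planes, respectively. Take as auxiliary scalars the $qN$ non-leading coefficients of $\chi=\det M_-$.

Let $\mathcal C$ be the block companion matrix of the differential equation $M(\partial)y=0$. Its characteristic polynomial is $\chi\det M_+$, with coprime factors, so $\ker\chi(\mathcal C)$ has dimension $qN$. Every solution of $M_-(\partial)y=0$ satisfies both $M(\partial)y=0$ and $\chi(\partial)y=0$. The initial states of these solutions therefore fill this kernel. So the kernel is the range of $\begin{bmatrix}I\\X\end{bmatrix}$, where the first block row of $-X$ lists the non-leading coefficients of $M_-$.

Horner's rule gives the $N\times N$ blocks of $\chi(\mathcal C)=[F_1\ \ F_2]$ in $O(N)$ steps. By the description of the kernel, $F_2$ has full column rank and $F_2^TF_2X=-F_2^TF_1$. Block Gaussian elimination solves this positive definite system in a bounded number of steps. Finally,
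$$\Theta(1/z)^T=2^q(w+1)^{-q}M_-(1)^{-1}M_-(w),$$
which yields the $\Theta_j$ in a bounded number of further steps. ∎

## 4 Removing one series at a time

A bivariate example shows the idea of the lower bound. Take two uncorrelated series with parameters $p'$ and $p$, and introduce a small cross-covariance. The derivative of the reduced form has denominators $\alpha(p)-\beta(p')$, where $\alpha$ and $\beta$ are zeros of the scalar $\Gamma$ outside and inside the unit circle. A matrix function can only contribute denominators of the form $u(p)-u(p')$.

In the local level model $\beta=1/\alpha$, and the choice $u=\alpha+1/\alpha=Q+2$ gives
$$u(p)-u(p')=\bigl(\alpha(p)-\beta(p')\bigr)\left(1-\frac1{\alpha(p)\beta(p')}\right).$$
This is why (1) can exist. With three components, $\alpha$ and $\beta$ can vary independently, and a Sylvester equation is needed to produce the denominator. We shall show that each further series costs another one, and that an auxiliary scalar pays for at most two series.

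In this section and the next, $r\ge3$, $n=\lfloor N/\nu\rfloor\ge2$, and a formula valid near $aI$ is fixed. We use these standard facts on complex analytic sets (Chirka, 1989).

- **(F1)** If $j$ holomorphic equations are imposed on a set of pure dimension $D$, every component of the result has dimension at least $D-j$. In particular, a nonempty intersection with an affine subspace has codimension in that subspace at most the original codimension.
- **(F2)** An irreducible germ has arbitrarily small representatives whose smooth part is connected and dense. We always use such representatives. A holomorphic function that vanishes on a nonempty open part of one vanishes on all of it.
- **(F3)** A holomorphic image of an analytic set of dimension less than $D$ lies in a countable union of complex submanifolds of dimension less than $D$.

We first eliminate transpositions by computing each intermediate matrix together with its transpose. This uses $A_j^T=\pm A_j$, $(UV)^T=V^TU^T$, $f(U)^T=f(U^T)$ and transposed Sylvester equations, and it does not increase $k$ or $d$.

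Next we regard the auxiliary scalars as independent inputs $\tau\in\mathbb C^k$. At $aI$ all intermediate matrices are multiples of $I$. So, for $\tau$ near $\tau(aI)$ and small $\delta$, the formula is defined and holomorphic on all complex tuples of any size $m\le N$ within $\delta$ of $aI_m$ in spectral norm. Both the formula and (3) respect direct sums and unitary similarities there.

Let $\mathcal B_m$ consist of those $m\times m$ tuples whose matrices are all complex symmetric, and let $\mathcal B_0$ be a point. Call $B\in\mathcal B_m$ *real* if $B_j$ is real for even $s_j$ and purely imaginary for odd $s_j$. A nonzero holomorphic function vanishes only on a null set of real tuples.

**Lemma 3.** *There are a ball $\mathcal U\subset\mathcal B_1$ with real centre and holomorphic functions $\alpha,\beta$ on $\mathcal U$ such that $\alpha(p),\beta(p)$ are simple zeros of $\Gamma(\cdot\,;p)$, $|\alpha|>1>|\beta|>0$, and the gradients of $\alpha$ and $\beta$ are linearly independent everywhere.*

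*Proof.* Write $z^qs_j=\rho\pi_j$, where the polynomials $\pi_j$ have no common zero, and put $\pi_p=\sum p_j\pi_j$. For generic $p$, the polynomial $\pi_p$ has degree $\max_j\deg\pi_j$, has simple zeros (Bertini's theorem), and shares no zero with $z\rho(z)$. Fix such a real $p$.

Each zero $\zeta$ is holomorphic near $p$, with derivative $-\pi_v(\zeta)/\pi_p'(\zeta)$ in the direction $v$. Hence every gradient is nonzero. If all these derivatives vanish, then $\pi_v$ is a multiple of $\pi_p$. So the gradients span a space of dimension $r-1\ge2$.

Since $p$ is real and close to $a$, the zeros avoid the unit circle and are paired by $\zeta\mapsto1/\bar\zeta$. If every inner gradient were proportional to every outer one, the span would have dimension one. So some inner and outer zero have independent gradients. ∎

As $\alpha$ and $\beta$ are nonconstant, we can choose real $p_1,\dots,p_n\in\mathcal U$ such that $\Gamma(\cdot\,;p_j)$ vanishes at neither $\alpha(p_i)$ nor $\beta(p_i)$ for $i\ne j$. Put $D_m=p_1\oplus\dots\oplus p_m$. For $B$ near $D_m$ and $i\le m$, these zeros continue to simple holomorphic zeros $\alpha_i(B),\beta_i(B)$ of $\det\Gamma(\cdot\,;B)$. We write $\zeta$ for either $\alpha$ or $\beta$. If $B=P\oplus p$ with $p\in\mathcal B_1$, then $\zeta_m(B)=\zeta(p)$, and $\zeta_i(B)=\zeta_i(P)$ for $i<m$.

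**Lemma 4.** *There are a constant $\tau^*$ and an irreducible analytic germ $W_n\subset\mathcal B_n$ at $D_n$, of codimension at most $k$, on which the formula with $\tau=\tau^*$ is correct.*

*Proof.* To a real $B\in\mathcal B_n$ we attach an admissible tuple $A(B)$ of size $N$. If $\nu=1$, take $A(B)=B$. If $\nu=2$, take
$$A_j=\begin{bmatrix}B_j&0\\0&B_j\end{bmatrix}\ \ (s_j\text{ even}),\qquad A_j=\begin{bmatrix}0&-\mathrm iB_j\\ \mathrm iB_j&0\end{bmatrix}\ \ (s_j\text{ odd}),$$
and append the block $a$ if $N$ is odd. In each case $B$ is a direct summand of $A(B)$ up to unitary similarity. So, for small $\delta$, the formula is correct at $(B,\tau(A(B)))$. Put $\tau^*=\tau(A(D_n))$.

The pairs $(B,\tau)$ at which the formula is correct form an analytic set. Since the auxiliary scalars are continuous, every neighbourhood of $(D_n,\tau^*)$ in this set projects onto a set containing all real $B$ near $D_n$. By (F3), its dimension at that point is at least $\dim\mathcal B_n$. Impose the $k$ equations $\tau=\tau^*$ and use (F1). ∎

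From now on $\tau=\tau^*$. We construct irreducible germs $W_m\subset\mathcal B_m$ at $D_m$, for $m=n-1,\dots,0$. Call an index $i\le m$ *frozen* on a germ at $D_m$ if $\alpha_i$ or $\beta_i$ is constant on it. Let $c_m$ be the codimension of $W_m$, and $b_m$ its number of frozen indices.

Given $W_m$, let $Y$ be an irreducible component of its intersection with the block diagonal tuples $\mathcal B_{m-1}\times\mathcal B_1$. By (F1), $Y$ has codimension at most $c_m$ there. It determines two irreducible germs at $D_{m-1}$:

- a component $S$ of the slice $\{P:P\oplus p_m\in Y\}$;
- the zero set $Z$ of the prime ideal of holomorphic germs that depend only on $P$ and vanish on $Y$.

Thus $S\subset Z$ and $Y\subset Z\times\mathcal B_1$. Define $W_{m-1}$ by the first rule that applies.

1. If $m$ is frozen on $W_m$, put $W_{m-1}=S$.
2. If some index is frozen on $S$ but not on $W_m$, put $W_{m-1}=S$.
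3. Otherwise put $W_{m-1}=Z$.

In every case, an identity on $Y$ that involves only $P$ holds on $W_{m-1}$. So the formula remains correct on $W_{m-1}$, and frozen indices below $m$ remain frozen.

Call $m$ *free* if rule 3 applies and $c_{m-1}=c_m$. In that case, comparing the dimensions of two nested irreducible germs gives
$$Y=W_{m-1}\times\mathcal B_1.\tag{4}$$

**Lemma 5.** *At least $n-2k$ of the indices $1,\dots,n$ are free.*

*Proof.* Put $\Phi_m=2c_m-b_m$. Under rule 1, the last block $p$ is confined on $Y$ to a smooth hypersurface. The slice is therefore cut out of $Y$ by $r-1$ equations, which gives $c_{m-1}\le c_m-1$, while $b_{m-1}\ge b_m-1$. Under rule 2, $c_{m-1}\le c_m$ and $b_{m-1}\ge b_m+1$. Under rule 3, $c_{m-1}\le c_m$ and $b_{m-1}\ge b_m$.

Hence $\Phi_{m-1}\le\Phi_m$, with strict inequality unless $m$ is free. Since $\Phi_n\le2k$ and $\Phi_0=0$, the claim follows. ∎

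By a *relation* we mean an irreducible polynomial $G(x,y)$ over $\mathbb C$ of positive degree in both variables. For every constant $c$, the polynomial $G(c,\cdot)$ is then nonzero. An intermediate matrix $V$ *tracks* $\zeta_i$ on $W_m$ if, for some relation $G$,
$$\det G\bigl(V(B),\zeta_i(B)I\bigr)=0\qquad\text{for all }B\in W_m.$$

**Lemma 6.** *Let $i$ be free, and let $V$ track $\zeta_i$ on $W_m$ through $G$, where $m\ge i$. Then $V$ tracks $\zeta_i$ on $W_i$ through $G$, and $G(V(p),\zeta(p))=0$ for all $p\in\mathcal U$.*

*Proof.* The index $i$ is not frozen on $W_i$, hence not on any $W_l$ with $l\ge i$. Suppose $m>i$. On $Y$ the determinant factors as
$$\det G\bigl(V(P),\zeta_i(P)I\bigr)\cdot G\bigl(V(p),\zeta_i(P)\bigr),$$
and one factor vanishes on all of $Y$. If the second does, then $G(V(p_m),\zeta_i)=0$ on $S$, so $\zeta_i$ is constant on $S$. Rule 1 or 2 then gives $W_{m-1}=S$, and $i$ is frozen on $W_{m-1}$, a contradiction. So the first factor vanishes, and $V$ tracks $\zeta_i$ on $W_{m-1}$. By induction it does so on $W_i$.

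Now (4), for the index $i$, gives
$$\det G\bigl(V(D_{i-1}),\zeta(p)I\bigr)\cdot G\bigl(V(p),\zeta(p)\bigr)=0$$
for all $p$ near $p_i$. The first factor is a nonzero polynomial in the nonconstant function $\zeta(p)$. Hence the second vanishes near $p_i$, and therefore on $\mathcal U$. ∎

## 5 The lower bound

Fix a free index $m\ge2$. Choose a connected open subset $\mathcal X$ of the smooth part of $W_{m-1}$, and a small ball $\mathcal U'$ close to $p_m$, with two properties. The eigenvalues of all intermediate matrices are holomorphic on $\mathcal X$. The set $\mathcal X\times\mathcal U'$ meets no component of $W_m\cap(\mathcal B_{m-1}\times\mathcal B_1)$ other than $Y$. Both properties hold near a generic point of (4).

For a fixed $v\in\mathbb C^{m-1}$, obtain $B(h)$ from $P\oplus p$ by inserting $hv$ and $hv^T$ in the off-diagonal blocks of the first matrix. Thus
$$\Gamma(z;B(h))=\begin{bmatrix}\Gamma(z;P)&h\,s_1(z)v\\ h\,s_1(z)v^T&\Gamma(z;p)\end{bmatrix}.\tag{5}$$
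This line need not lie in $W_m$. The next lemma allows us to differentiate along it nevertheless.

**Lemma 7.** *Let $(P_0,p_0)\in\mathcal X\times\mathcal U'$, and let $g(P,p,h)$ be holomorphic near $(P_0,p_0,0)$ in $\mathcal B_{m-1}\times\mathcal B_1\times\mathbb C$. If $g=0$ whenever $B(h)\in W_m$ and $h\ne0$, then $g(P_0,p_0,0)=0$.*

*Proof.* By (F1) and $c_m=c_{m-1}$, the set $\{(P,p,h):B(h)\in W_m\}$ has dimension at least $\dim Y+1$ at this point. Its part with $h=0$ is locally $Y$. So the point is a limit of points of the set with $h\ne0$. ∎

Let $K$ and $K'$ be the fields of meromorphic functions on $\mathcal U'$ and $\mathcal X$. The ring $K\otimes_{\mathbb C}K'$ embeds in the meromorphic functions of $(P,p)$, as the finite sums of products of a function of $p$ and a function of $P$.

Let $\mathcal P$ be a set of ordered pairs of intermediate matrices. Define $T(\mathcal P)$ by adjoining to $K\otimes K'$ the inverses of all the differences
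$$U(p)-\lambda(P),\qquad (U,V)\in\mathcal P,\quad\lambda\text{ an eigenvalue of }V\text{ on }\mathcal X,\tag{6}$$
that are not identically zero. To a step $f(U)$ we attach the pair $(U,U)$. To a Sylvester step with coefficients $U,V$ we attach $(U,V)$ and $(V,U)$. Let $\mathcal P_R$ collect the pairs of all steps used to compute $R$, including the last one.

**Lemma 8.** *For every intermediate matrix $R$, all Taylor coefficients in $h$ of $R(B(h))$ have entries in $T(\mathcal P_R)$.*

*Proof.* We use induction along the formula. Inputs, constants, sums and products are immediate. Write $T=T(\mathcal P_R)$.

For $R=f(U)$, use Cauchy's formula. Each Taylor coefficient of $(xI-U(B(h)))^{-1}$ is a matrix over $T[x]$ divided by a power of $(x-U(p))\det(xI-U(P))$. Multiply by $f(x)$ and take residues, grouping poles that coincide identically. The result is a polynomial over $T$ in the derivatives of $f$ at the poles and in the inverses of differences of distinct poles. The derivatives lie in $K$ or $K'$. Each difference lies in $K$, lies in $K'$, or is of the form (6) up to sign.

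For a Sylvester step, the Taylor coefficients solve successive linear systems with the operator $X\mapsto U(B(0))X-XV(B(0))$. Its determinant is a product of differences of eigenvalues of $U(B(0))$ and $V(B(0))$, hence a unit of $T$. Cramer's rule completes the proof. ∎

The next lemma is the reason that arbitrary transcendental functions can be allowed.

**Lemma 9.** *Let $\xi\in K$ and $\xi'\in K'$ be nonconstant, and suppose $\xi-\xi'$ is a unit of $T(\mathcal P)$. Then there are $(U,V)\in\mathcal P$, an eigenvalue $\lambda$ of $V$ on $\mathcal X$, and a relation $G$ such that $G(U(p),\xi)=0$ and $G(\lambda,\xi')=0$.*

*Proof.* Choose transcendence bases $\{\xi\}\cup E$ of $K$ and $\{\xi'\}\cup E'$ of $K'$ over $\mathbb C$. Embed both fields in the algebraic closure $\Omega$ of $\mathbb C(y,E,E')$, sending both $\xi$ and $\xi'$ to $y$ and treating $y,E,E'$ as independent variables. This gives a homomorphism $K\otimes K'\to\Omega$ that kills $\xi-\xi'$.

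By hypothesis, $\xi-\xi'$ divides a product of nonzero differences (6) in $K\otimes K'$. One of them is therefore killed, so some $U(p)$ and $\lambda$ have the same image $x$. This $x$ is not in $\mathbb C$, since otherwise their difference would be zero. It is algebraic over both $\mathbb C(y,E)$ and $\mathbb C(y,E')$. As $E\cup E'$ is algebraically independent over $\mathbb C(y)$, it follows that $x$ is algebraic over $\mathbb C(y)$. Take for $G$ the irreducible polynomial with $G(x,y)=0$. ∎

**Lemma 10.** *Let $m>i$ be free indices.*

*(a) Some Sylvester step has a coefficient that tracks $\beta_i$ on $W_i$.*

*(b) Let $\{\zeta,\zeta'\}=\{\alpha,\beta\}$. If $R$ tracks $\zeta_m$ on $W_m$, then some Sylvester step used to compute $R$ has a coefficient that tracks $\zeta'_i$ on $W_i$.*

*Proof.* In case (a), put $\zeta=\alpha$ and $\zeta'=\beta$, and let $\mathcal P$ contain the pairs of all steps. In case (b), put $\mathcal P=\mathcal P_R\cup\{(R,R)\}$. We first show in each case that
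$$\zeta(p)-\zeta'_i(P)\ \text{ is a unit of }T(\mathcal P).\tag{7}$$

*Case (a).* The off-diagonal blocks of the outputs and of the true $\Theta_j$ vanish at $h=0$ for all $P,p$, and they agree on $W_m$. Apply Lemma 7 to their difference divided by $h$. Their first derivatives then agree on $\mathcal X\times\mathcal U'$. By Lemma 8, the derivative $\dot\Theta_{21}(z)$ of the lower left block has coefficients in $T(\mathcal P)$.

Differentiating (3) along (5) gives
$$s_1(z)v^T=\dot\Theta_{21}(z)\Psi(z;P)+\Theta(z;p)\dot\Psi_{21}(z).$$
At $z=\alpha(p)$ the last term vanishes, and $s_1(\alpha)$ is a nonzero element of $K$. Letting $v$ run over a basis, we find that $\Psi(\alpha;P)$ has a left inverse over $T(\mathcal P)$. So its determinant is a unit. The Laurent polynomial $\det\Psi(z;P)$ vanishes at $\beta_i(P)$. Hence $\alpha(p)-\beta_i(P)$ divides a unit, which proves (7).

*Case (b).* Let $R$ track $\zeta_m$ through the relation $H$. By Lemma 6, $H(R(p),\zeta(p))=0$ identically. Work on the dense open part of $\mathcal X\times\mathcal U'$ where $\det H(R(P),\zeta(p)I)\ne0$. There $R(p)$ is not an eigenvalue of $R(P)$, so it continues to a simple eigenvalue $\mu$ of $R(B(h))$. The other eigenvalues do not satisfy the relation nearby. Thus $H(\mu,\zeta_m)=0$ locally on $W_m$.

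The tuples $B(h)$ and $B(-h)$ are similar, so $\mu$ and $\zeta_m$ are even in $h$. Denote Taylor coefficients by superscripts. Taking Schur complements gives
$$\mu^{(2)}=R^{(2)}_{22}+R^{(1)}_{21}\bigl(R(p)I-R(P)\bigr)^{-1}R^{(1)}_{12},\qquad \zeta_m^{(2)}=\frac{s_1(\zeta)^2}{\partial_z\Gamma(\zeta;p)}\;v^T\Gamma(\zeta;P)^{-1}v.$$
By Lemma 8 and the presence of the pair $(R,R)$, we have $\mu^{(2)}\in T(\mathcal P)$.

The function $H(\mu,\zeta_m)$ is even in $h$. It vanishes at $h=0$ for all nearby $P$, including those outside $W_{m-1}$. So it is divisible by $h^2$, and Lemma 7 gives
$$H_x(R(p),\zeta)\,\mu^{(2)}+H_y(R(p),\zeta)\,\zeta_m^{(2)}=0.$$
The polynomials $H$ and $H_y$ have finitely many common zeros, and $\zeta$ is nonconstant. Hence $H_y(R(p),\zeta)$ is a nonzero element of $K$. It follows that $v^T\Gamma(\zeta;P)^{-1}v\in T(\mathcal P)$ for every $v$.

This inverse is symmetric, so by polarization all its entries lie in $T(\mathcal P)$. Thus $\det\Gamma(\zeta;P)$ is a unit. It is divisible by $\zeta(p)-\zeta_i'(P)$, which proves (7).

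*Conclusion in both cases.* The index $i$ is not frozen on $W_{m-1}$, so $\zeta_i'$ is nonconstant on $\mathcal X$. Lemma 9 and (F2) give a pair $(U,V)\in\mathcal P$ and a relation $G$ such that $G(U(p),\zeta(p))=0$ on $\mathcal U$ and $V$ tracks $\zeta_i'$ on $W_{m-1}$ through $G$. By Lemma 6, $V$ tracks $\zeta'_i$ on $W_i$, and $G(V(p),\zeta'(p))=0$ on $\mathcal U$.

If $U=V$, then $\alpha$ and $\beta$ are both algebraic functions of $U(p)$, contrary to Lemma 3. So $U\ne V$, and the pair comes from a Sylvester step. ∎

We can now prove the main result.

**Theorem 11.** *Consider a family (2) with $r\ge3$, and let $a$ be an admissible scalar tuple. If a formula with $k$ auxiliary scalars and depth $d$ is valid for all admissible $N\times N$ tuples near $aI$, then*
$$2k+d\ge\lfloor N/\nu\rfloor-1.$$

*Proof.* We may assume $n=\lfloor N/\nu\rfloor\ge2$. Let $m_1>\dots>m_\ell$ be the free indices. By Lemma 5, $\ell\ge n-2k$, so it suffices to prove $d\ge\ell-1$. This is trivial for $\ell\le1$.

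Otherwise, Lemma 10(a) gives a Sylvester step with a coefficient $V_2$ that tracks $\beta_{m_2}$ on $W_{m_2}$. If $\ell\ge3$, Lemma 10(b) shows that the computation of $V_2$ uses a Sylvester step with a coefficient $V_3$ that tracks $\alpha_{m_3}$ on $W_{m_3}$. Continuing down to $m_\ell$, with $\alpha$ and $\beta$ alternating, we obtain $\ell-1$ nested Sylvester steps. ∎

**Corollary 12.** *For a fixed family (2), the shortest formula valid for all admissible $N\times N$ tuples has bounded length if $r\le2$, and length of exact order $N$ if $r\ge3$.*

*Proof.* The upper bounds are Propositions 1 and 2. For $r\ge3$, the length is at least $k+d\ge(\lfloor N/\nu\rfloor-1)/2$. ∎

## 6 Two components vs. three: some forecasting models

Write $\Delta=2-z-z^{-1}$, and let $\Sigma_\xi$ be the covariance of the slope noise. The first four models below are standard; see Harvey (1989) and, for splines, Hyndman et al. (2005).

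| Model | $\Gamma(z)$ | $r$ | Formulas valid near $aI$ |
|---|---|---|---|
| Local level | $\Sigma_\eta+\Delta\Sigma_\epsilon$ | 2 | $k=d=0$ suffices |
| Hodrick–Prescott | $\Sigma_\xi+\Delta^2\Sigma_\epsilon$ | 2 | $k=d=0$ suffices |
| Cubic spline | $\frac16(z+4+z^{-1})\Sigma_\xi+\Delta^2\Sigma_\epsilon$ | 2 | $k=d=0$ suffices |
| Local linear trend | $\Sigma_\xi+\Delta\Sigma_\eta+\Delta^2\Sigma_\epsilon$ | 3 | $2k+d\ge N-1$ is necessary; $k=2N$, $d=0$ suffices |
| Local level, correlated noises | $A_1+\Delta A_2+(z^{-1}-z)A_3$ | 3 | $2k+d\ge\lfloor N/2\rfloor-1$ is necessary; $k=N$, $d=0$ suffices |

In the last row, with $C=\mathbb E[\epsilon_t\eta_t^T]$,
$$A_1=\Sigma_\eta,\qquad A_2=\Sigma_\epsilon+\tfrac12(C+C^T),\qquad A_3=\tfrac12(C-C^T).$$
Every admissible tuple near $(I,I,0)$ arises from a small skew-symmetric $C$. Since Theorem 11 is local, both lower bounds remain true when the joint noise covariance is required to be positive definite. Because $\Theta=-\Gamma_1\Sigma_u^{-1}$ for $q=1$, the last row also applies to the solution $X=\Sigma_u$ of $X+\Gamma_1X^{-1}\Gamma_1^T=\Gamma_0$.

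In particular, arithmetic and matrix functions alone give no formula valid near $aI$ for the local linear trend with $N\ge2$, or for correlated noises with $N\ge4$.

## 7 Conclusions

Within the families (2), the closed form of Poloni and Sbrana extends exactly to the models with at most two components. With a third component, the length of an everywhere valid formula grows linearly with the number of series. The classical construction through the characteristic polynomial is then optimal up to a constant factor, even when arbitrary matrix functions and Sylvester equations are available.

The result has two limitations. It does not cover formulas that are valid only away from the models $aI$, such as those that invert a commutator. It also counts operations on whole $N\times N$ matrices, so it is not a bound on floating-point work. We leave open the exact number of auxiliary scalars needed, and whether Sylvester equations can actually replace some of them.

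For practitioners, the algebraic last step of META carries over to cubic splines. For the local linear trend or correlated noises, a formula defined near $aI$ that violates our bound is wrong on an open set of models, so a plug-in estimator based on it is inconsistent there. For those models, an eigenproblem of larger size or an iterative Riccati solver is the appropriate tool.

## References

Bucy, R. S. and Joseph, P. D. (1968). *Filtering for Stochastic Processes with Applications to Guidance*. Interscience.

Chirka, E. M. (1989). *Complex Analytic Sets*. Kluwer.

Engwerda, J. C., Ran, A. C. M. and Rijkeboer, A. L. (1993). Necessary and sufficient conditions for the existence of a positive definite solution of the matrix equation $X+A^*X^{-1}A=Q$. *Linear Algebra and its Applications* 186.

Gohberg, I., Lancaster, P. and Rodman, L. (1982). *Matrix Polynomials*. Academic Press.

Harvey, A. C. (1989). *Forecasting, Structural Time Series Models and the Kalman Filter*. Cambridge University Press.

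Higham, N. J. (2008). *Functions of Matrices: Theory and Computation*. SIAM.

Hyndman, R. J., King, M. L., Pitrun, I. and Billah, B. (2005). Local linear forecasts using cubic smoothing splines. *Australian & New Zealand Journal of Statistics* 47.

Kaliuzhnyi-Verbovetskyi, D. S. and Vinnikov, V. (2014). *Foundations of Free Noncommutative Function Theory*. American Mathematical Society.

Muth, J. F. (1960). Optimal properties of exponentially weighted forecasts. *Journal of the American Statistical Association* 55.

Poloni, F. (2010). Constructing matrix geometric means. *Electronic Journal of Linear Algebra* 20. arXiv:0906.3132.

Poloni, F. and Sbrana, G. (2015). A note on forecasting demand using the multivariate exponential smoothing framework. *International Journal of Production Economics* 162. arXiv:1411.4134.

Poloni, F. and Sbrana, G. (2017). Multivariate trend-cycle extraction with the Hodrick–Prescott filter. *Macroeconomic Dynamics* 21. arXiv:1508.05588.

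Poloni, F. and Sbrana, G. (2019). Closed-form results for vector moving average models with a univariate estimation approach. *Econometrics and Statistics* 10.

Roberts, J. D. (1980). Linear model reduction and solution of the algebraic Riccati equation by use of the sign function. *International Journal of Control* 32.

Sbrana, G. (2011). Structural time series models and aggregation: some analytical results. *Journal of Time Series Analysis* 32.

Sbrana, G. and Poloni, F. (2013). A closed-form estimator for the multivariate GARCH(1,1) model. *Journal of Multivariate Analysis* 120. arXiv:1303.3740.
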